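# When More Rollouts Hurt: A Third-Moment Threshold for REINFORCE on Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian jump linear systems (MJLS) have been proposed as a benchmark for policy learning, together with a natural policy gradient method driven by REINFORCE. We ask whether this method approaches its population dynamics when it is given many long rollouts. The answer depends on the third moment of the closed loop, although the cost involves only the second. For a mean-square stabilizing gain, the estimate is consistent if and only if a discounted third-moment stability condition holds. We determine the exact exponent of the error in the infinite-variance regime. It can be positive at the optimal controller, and then the error grows polynomially with the batch size. Under a nondegeneracy condition, no state-dependent baseline and no advantage estimate built from a quadratic critic improves this exponent. We then show that the policy gradient theorem survives in the principal value sense. Smoothly clipping each rollout recovers the true gradient at every mean-square stabilizing gain, even when the estimator has no mean, and it beats the usual rate for heavy-tailed mean estimation. A clipped natural gradient method converges globally with a batch size independent of the rollout length.

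## 1 Introduction

The linear quadratic regulator is a standard test problem for policy-based reinforcement learning (Fazel et al., 2018). Jansch-Porto et al. (2020) proposed its Markovian jump version as a benchmark with mixed continuous and discrete states. They proved that the exact natural policy gradient (NPG) iteration converges linearly, and they implemented it with REINFORCE (Williams, 1992) and a running-average baseline. They expected the implementation to follow the exact iteration once enough data is available.

In this paper we examine that expectation. For a fixed horizon $T$, the law of large numbers applies to the truncated problem. In practice, however, $T$ is much larger than the logarithm of the batch size $N$. The first experiment of Jansch-Porto et al. (2020), for instance, has $T=500$ and $N\le10^4$. A batch then contains long runs of unfavorable modes. A REINFORCE term multiplies a score, which is linear in the state, by a return, which is quadratic. A finite cost does not control this cubic quantity.

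We prove three results.

1. We define an index $\alpha$ from the moment growth rates of the closed loop. For $0<\alpha<2$ the estimation error is $N^{1/\alpha-1+o(1)}$. A two-mode scalar system has $\alpha\le0.8$ at its optimal controller.
2. Under a nondegeneracy condition, the lower bound persists for all state-dependent baselines, and for TD residuals and generalized advantage estimates. This includes those built from the exact value function.
3. The nonintegrable part of the estimator is nearly symmetric. As a result, clipping is consistent for all $\alpha>2/3$, which covers every mean-square stabilizing gain.

**Related work.** The closest results concern time-invariant (LTI) systems over a finite horizon. Preiss et al. (2019) bound the variance of REINFORCE, and Han and Yang (2026) compute it exactly. The latter exhibit its sixth-power dependence on the state scale and its exponential growth for unstable loops. They also observe that an exact baseline cancels the leading term. The failure studied here occurs for stable loops, holds in probability rather than only in variance, and survives the exact baseline.

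For MJLS, Bhadu et al. (2021) study parameter perturbations, and Sattar et al. (2021) study identification under mean-square stability. Power-law tails of random linear recursions are classical (Kesten, 1973; de Saporta, 2005), and Garg et al. (2021) observed heavy-tailed policy gradients empirically. Mao et al. (2019) showed that exogenous inputs cause variance that state baselines do not remove.

Clipping and related operations are known to improve on worst-case heavy-tailed rates when the noise is *assumed* to be symmetric or nearly so (Puchkin et al., 2024; He, 2025). We derive the required symmetry from the dynamics, adapting the Gaussian interpolation method of Nourdin et al. (2016). A principal value also appears in Pan et al. (2026), where it comes from a pole in the derivative of a scalar logarithmic cost.

## 2 Background and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\hat e_i$ for canonical basis vectors. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. Constants may depend on the system, the policy and the moment orders. They never depend on time indices, on $N$ or $T$, or on the clipping level. We write $X_N=O_P(a_N)$ if $X_N/a_N$ is bounded in probability as $N\to\infty$, and $X_N=o_P(a_N)$ if it tends to zero in probability.

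### 2.2 Markovian Jump Linear Systems

Consider the system, policy and stage cost
$$
x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+e_t,\qquad u_t=-K_{\omega_t}x_t+\sigma\xi_t,\qquad c_t=x_t^\top Q_{\omega_t}x_t+u_t^\top R_{\omega_t}u_t .
$$
Here $\omega$ is an irreducible Markov chain on $\{1,\dots,n_s\}$ with transition probabilities $p_{ij}$ and initial law $\rho$. The noises are $e_t\sim\mathcal N(0,\sigma_e^2I_d)$ and $\xi_t\sim\mathcal N(0,I_k)$. We fix $\sigma,\sigma_e>0$ and $Q_i,R_i\succ0$. The chain, the noises and $x_0$ are independent. We assume that $x_0$ has all moments and that $\mu:=\min_i\rho_i\,\sigma_{\min}(\mathbb E x_0x_0^\top)>0$.

Let $\hat K=[K_1\cdots K_{n_s}]$ and $C(\hat K,\sigma)=\mathbb E\sum_t\gamma^tc_t$, with $\gamma\in(0,1)$. Put $\Phi_i=A_i-B_iK_i$ and $\Pi_{s,t}=\Phi_{\omega_{s-1}}\cdots\Phi_{\omega_t}$, with $\Pi_{t,t}=I$. Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $\omega_0=i$. The sequence $m_t(p)=\max_i\mathbb E_i\|\Pi_{t,0}\|^p$ is submultiplicative, so the $p$-th moment growth rate is
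$$
r_p=\lim_{t\to\infty}m_t(p)^{1/(pt)}=\inf_{t\ge1}m_t(p)^{1/(pt)} .
$$
It is nondecreasing in $p$. As an infimum of continuous functions, it is upper semicontinuous in $(p,\hat K)$. A gain is mean-square stabilizing if $r_2<1$. The cost is finite exactly on $\mathcal K=\{\hat K:\gamma r_2^2<1\}$.

Let $z_t=\hat e_{\omega_t}\otimes x_t$ and $\chi=\mathbb E\sum_t\gamma^tz_tz_t^\top\succeq\mu I$. The noise-free cost along a mode path is
$$
J(x)=\sum_{t\ge0}\gamma^t x^\top\Pi_{t,0}^\top\big(Q_{\omega_t}+K_{\omega_t}^\top R_{\omega_t}K_{\omega_t}\big)\Pi_{t,0}\,x .
$$
Define symmetric matrices $P_i$ by $\mathbb E_iJ(x)=x^\top P_ix$. Lemma 1 of Jansch-Porto et al. (2020) states that on $\mathcal K$ the gradient with respect to $\hat K$ is
$$
\nabla C=2\hat L\chi,\qquad \hat L=[L_1\cdots L_{n_s}],\qquad L_i=R_iK_i-\gamma B_i^\top\Big(\sum_jp_{ij}P_j\Big)\Phi_i .
$$
The exact NPG step is therefore $\hat K\mapsto\hat K-2\tilde\eta\hat L$.

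### 2.3 A Brief Review of REINFORCE for MJLS

Take $N$ independent rollouts, indexed by $j$. The score is $G_t=-\sigma^{-1}\xi_tz_t^\top$, and the return is $\hat Q_t=\sum_{s=t}^T\gamma^{s-t}c_s$. The model-free step is $\hat K\mapsto\hat K-\tilde\eta\,\hat g\hat\chi^{-1}$, where
$$
\hat g=\frac1N\sum_{j=1}^N\sum_{t=0}^T\gamma^tG_{t,j}\Psi_{t,j},\qquad 
\hat\chi=\frac1N\sum_{j=1}^N\sum_{t=0}^T\gamma^tz_{t,j}z_{t,j}^\top .
$$
We consider three choices of $\Psi$.

* **(A) Running average.** $\Psi_{t,j}=\hat Q_{t,j}-\frac1j\sum_{l\le j}\hat Q_{t,l}$, as in Section 3.3 of Jansch-Porto et al. (2020). We also allow no baseline, $\Psi_{t,j}=\hat Q_{t,j}$.
* **(B) State baseline.** $\Psi_t=\hat Q_t-b_t(x_0,\omega_0,\dots,x_t,\omega_t)$. The measurable functions $b_t$ are arbitrary and may depend on $N$, $T$ and the true model.
* **(C) Generalized advantage estimation** (Schulman et al., 2016). $\Psi_t=\sum_{s=t}^T(\gamma\lambda)^{s-t}(c_s+\gamma V_{s+1}-V_s)$ with $\lambda\in[0,1]$. Here $V_s=V(x_s,\omega_s)$ for any fixed critic satisfying $|V(x,i)|\lesssim1+|x|^2$.

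The error $\Delta_N$ denotes either $|\hat g-\nabla C|$ or $|\hat g\hat\chi^{-1}-2\hat L|$. Every statement about $\Delta_N$ holds for both.

## 3 Policy Gradient Estimation from Long Rollouts

### 3.1 The Third-Moment Threshold

Define
$$
\alpha=\sup\{q>0:\ \gamma r_{3q}^3<1\},\qquad \sup\emptyset=0 .
$$
By monotonicity and upper semicontinuity, $\gamma r_{3q}^3<1$ holds if and only if $q<\alpha$. Hence every mean-square stabilizing gain has $\alpha>2/3$. For an LTI system, $r_p$ equals the spectral radius for all $p$, so stabilizing gains have $\alpha=\infty$.

**Theorem 1.** *Let $\hat K\in\mathcal K$ have $\alpha>0$, and use choice (A). There is a constant $c_0$ such that the following hold along every sequence of horizons $T\ge c_0\log N$.*

*(a) $\Delta_N=O_P(N^{1/q-1})$ for every $q\in(0,2]$ with $q<\alpha$.*

*(b) If $\alpha<2$, then $N^{1/\alpha-1}/\Delta_N=O_P(1)$.*

*In particular, $\Delta_N\to0$ in probability if and only if $\gamma r_3^3<1$. If $\alpha<1$, then $\Delta_N\to\infty$ in probability.*

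The theorem places no invertibility or irreducibility condition on the matrices $\Phi_i$. When $\alpha<1$, it shows that all large batch sizes up to $e^{T/c_0}$ fail. The fixed-horizon law of large numbers therefore takes effect only for batches exponential in $T$.

### 3.2 Baselines and Critics

For an LTI system, subtracting the value function reduces the return from order $|x_t|^2$ to order $|x_t|$. With jumps, the quadratic part of the return depends on modes that have not yet been drawn. The following condition expresses this.

**(ND)** For every mode $i$ and every $x\ne0$, the cost $J(x)$ is not $\mathbb P_i$-almost surely constant.

For example, (ND) holds when:

* all $p_{ij}$ are positive;
* the $\Phi_i$ are invertible and have no common nontrivial invariant subspace;
* some product of $t$ of them has spectral radius above $\gamma^{-t/2}$.

To see this, consider the vectors $y$ for which $\gamma^{t/2}\Phi_{i_t}\cdots\Phi_{i_1}y$ is bounded over all mode sequences. They form a proper invariant subspace, which must be $\{0\}$. If $J(x)$ were constant, $\Phi_ix$ would belong to it.

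**Theorem 2.** *Let $\hat K\in\mathcal K$ satisfy (ND) and $0<\alpha<2$. Then the lower bound of Theorem 1(b) also holds for choices (B) and (C).*

Thus even the TD residual of the exact value function gives a divergent estimate when $\alpha<1$.

### 3.3 The Policy Gradient as a Principal Value

For $\nu\in[\gamma^{1/2},\gamma^{1/3}]$ and $M\ge1$, define
$$
g^\nu=\sum_{t=0}^T\nu^{3t}G_t\hat Q_t,\qquad 
\phi_M(X)=\frac{X}{\sqrt{1+|X|^2/M^2}},\qquad 
\hat g_M^\nu=\frac1N\sum_{j=1}^N\phi_M(g_j^\nu).
$$
Let $\chi^\nu$ and $\hat\chi^\nu$ be $\chi$ and $\hat\chi$ with $\gamma^t$ replaced by $\nu^{3t}$. The choice $\nu=\gamma^{1/3}$ is plain REINFORCE with each rollout smoothly clipped, and then $2\hat L\chi^\nu=\nabla C$.

**Theorem 3.** *Suppose $\nu r_p<1$ for some $p\in(2,6]$. There is $\vartheta<1$ such that, for all $N,T,M\ge1$,*
$$
\big|\mathbb E\phi_M(g^\nu)-2\hat L\chi^\nu\big|\lesssim M^{-(p-2)/3}+\vartheta^T,\qquad 
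\mathbb E|\phi_M(g^\nu)|^2\lesssim M^{2-p/3}. \tag{1}
$$
*With $M=N^{3/(p+2)}$, this gives*
$$
\big(\mathbb E|\hat g_M^\nu-2\hat L\chi^\nu|^2\big)^{1/2}\lesssim N^{-\frac{p-2}{p+2}}+\vartheta^T. \tag{2}
$$
*The constants are uniform on compact sets of gains satisfying $\nu r_p<1$.*

Take $\nu=\gamma^{1/3}$, and let $g_\infty$ be the almost sure limit of $g^\nu$ as $T\to\infty$. For $2/3<\alpha\le1$ we obtain
$$
\mathbb E|g_\infty|=\infty\qquad\text{and yet}\qquad\lim_{M\to\infty}\mathbb E\,\phi_M(g_\infty)=\nabla C .
$$
The first claim is proved at the end of Appendix B. The second follows from (1) and bounded convergence. By (1), the level $M=\sqrt N$ is consistent as $N,T\to\infty$ for all $\alpha>2/3$, so consistency requires no knowledge of $\alpha$.

Up to factors $N^{o(1)}$, the errors compare as follows.

| Index | Unclipped error | Clipped error (upper bound) |
|---|---|---|
| $\alpha\ge2$ | at most $N^{-1/2}$ | $N^{-1/2}$ |
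| $1<\alpha<2$ | $N^{-(1-1/\alpha)}$ | $N^{-(3\alpha-2)/(3\alpha+2)}$ |
| $2/3<\alpha\le1$ | $N^{1/\alpha-1}$, inconsistent | $N^{-(3\alpha-2)/(3\alpha+2)}$ |

For $1<\alpha<2$, the rate $N^{-(1-1/\alpha)}$ is minimax for estimating a mean under a bound on the $\alpha$-th moment (Devroye et al., 2016). The clipped exponent is larger by $(2-\alpha)/(\alpha(3\alpha+2))$. Theorem 3 therefore cannot follow from moment bounds alone.

The choice $\nu=\sqrt\gamma$ covers all of $\mathcal K$ and leaves the natural gradient unchanged. This gives global convergence.

**Corollary 4.** *Let $\hat K^0\in\mathcal K$ and $\nu=\sqrt\gamma$, and suppose*
$$
0<\tilde\eta\le\tfrac12\Big(\max_i\|R_i\|+\gamma\max_i\|B_i\|^2\,C(\hat K^0,0)/\mu\Big)^{-1}.
$$
*There exists $p\in(2,6]$ with $\nu r_p<1$ on $\{\hat K:C(\hat K,0)\le C(\hat K^0,0)\}$. For any such $p$, iterate $\hat K\mapsto\hat K-\tilde\eta\,\hat g_M^\nu(\hat\chi^\nu)^{-1}$ with fresh batches and $M=N^{3/(p+2)}$. For $\epsilon,\beta\in(0,\frac12)$ one can choose*
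$$
n=O\big(\log(1/\epsilon)\big),\qquad N=O\Big(\big(n/(\beta\sqrt\epsilon)\big)^{\frac{p+2}{p-2}}\Big)
$$
*so that the following holds for every $T\ge c_0\log N$, with $c_0$ independent of $\epsilon$ and $\beta$. With probability at least $1-\beta$, the first $n$ iterates lie in $\mathcal K$ and $C(\hat K^n,0)-C(\hat K^*,0)\le\epsilon$.*

## 4 A System with Packet Drops

Consider a scalar plant whose control packet is lost independently with probability $0.2$:
$$
A_1=A_2=2,\quad B_1=0,\quad B_2=1,\quad Q_i=R_i=1,\quad p_{i1}=0.2,\quad \gamma=0.99 .
$$
Here $r_p^p=0.2\cdot2^p+0.8|\Phi_2|^p$. Every feasible gain has $|\Phi_2|<0.52$, so $r_1<1$ and $\alpha>0$. Also $r_{2.4}^{2.4}\ge0.2\cdot2^{2.4}>1.05$, so $\gamma r_{2.4}^3>1$ and $\alpha\le0.8$. By Theorem 1, the error grows at least like $N^{1/4}$ at **every** feasible gain.

Now consider the optimal gain, and put $\bar P=0.2P_1+0.8P_2$. Since $P_1\ge1+4\gamma\bar P$ and $P_2\ge1$, we have $\bar P\ge4.8$. Hence $\Phi_2=2/(1+\gamma\bar P)\in(0,0.35)$ and $r_2^2<0.9$. The optimal loop is mean-square stable and satisfies (ND).

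Recall that $C(\hat K,0)\ge\mu\sum_i\operatorname{tr}(K_i^\top R_iK_i)$. So a single NPG step of any fixed size, started at the optimum, has a cost that tends to infinity in probability as $N\to\infty$ with $T\ge c_0\log N$. The same happens with the exact value function as baseline or critic. On the same rollouts, the clipped estimate converges to the true gradient, which is zero.

## 5 Conclusion

On long rollouts of a jump system, the consistency of REINFORCE is governed by third-moment stability, and the usual baselines do not move this threshold. The gradient remains recoverable as a principal value under mean-square stability.

Several questions remain. We do not know whether the exponent in (2) or the condition $\alpha>2/3$ is optimal for clipping, and we do not claim that Corollary 4 competes with identification-based methods. Our lower bounds do not cover $\alpha=0$ or baselines that use future modes. They also concern a single batch, so they leave open the behavior of many very small NPG steps.

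---

# Supplementary Material

## A Moment Estimates

We use the inequality of von Bahr and Esseen (1965): for real martingale differences $X_j$ and $1\le q\le2$, one has $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$. We apply it to matrices entrywise.

Let $\mathcal F_t$ be generated by $x_0$, the modes up to time $t$, and the noises before time $t$. Put $w_t=\sigma B_{\omega_t}\xi_t+e_t$, so that $x_{t+1}=\Phi_{\omega_t}x_t+w_t$, and put $v_t=1+|\xi_t|$. Let $\pi_{s,t}$ equal $\|\Pi_{s,t+1}\|$ for $s>t$, $1$ for $s=t$, and $0$ for $s<t$. For $\nu\in(0,1)$ define
$$
Z=\sum_{t\ge0}\nu^t(1+|x_t|)v_t^2,\qquad 
Y=\sum_{s,t\ge0}\nu^s\pi_{s,t}|x_t|v_s,\qquad 
\Lambda=\sum_{t\ge0}\big(\nu^t+\min\{1,\nu^t|x_t|\}\big)v_t^2 .
$$

**Lemma 5.** *For $p>0$ and $\bar r>\max\{1,r_p\}$,*
$$
\mathbb E\big[\|\Pi_{t+l,t}\|^p+|x_{t+l}-\Pi_{t+l,t}x_t|^p\,\big|\,\mathcal F_t\big]\lesssim\bar r^{pl},\qquad \mathbb E|x_t|^p\lesssim\bar r^{pt}. \tag{3}
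$$
*If $\nu r_p<1$, then $Z,Y\in L^p$ and $\Lambda$ has all moments. All bounds are locally uniform in $\hat K$.*

*Proof.* For some $t_0$ we have $m_{t_0}(p)<\bar r^{pt_0}$, and this persists for nearby gains. Submultiplicativity then gives $m_l(p)\lesssim\bar r^{pl}$. Next,
$$
x_{t+l}-\Pi_{t+l,t}x_t=\sum_{s=t}^{t+l-1}\Pi_{t+l,s+1}w_s .
$$
Condition the $s$-th term on $\mathcal F_{s+1}$ and sum, using Minkowski's inequality if $p\ge1$ and subadditivity of $|\cdot|^p$ if $p<1$. Since $\bar r>1$, this proves (3).

Now choose $\bar r$ with $\nu\bar r<1$. For $t\le s$, the variable $v_s$ is independent of $(x_t,\omega)$. Hence the terms of $Z$ and $Y$ have $p$-th moments $\lesssim(\nu\bar r)^{pt}$ and $\lesssim(\nu\bar r)^{ps}$ respectively, and both series converge in $L^p$. Finally, for $n\ge\max\{1,p\}$ we have $\mathbb E\min\{1,\nu^t|x_t|\}^n\lesssim(\nu\bar r)^{pt}$, so $\Lambda\in L^n$. ∎

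For $\hat K\in\mathcal K$ we apply (3) with $p=2$ and $\vartheta:=\gamma\bar r^2<1$. We enlarge $\vartheta<1$ when convenient.

**Lemma 6.** *Let $\hat K\in\mathcal K$ and $\nu\in[\gamma^{1/2},\gamma^{1/3}]$. Then $|\mathbb Eg^\nu-2\hat L\chi^\nu|\lesssim\vartheta^T$, and $\hat\chi^\nu\to\chi^\nu$ in probability as $N,T\to\infty$. If $1<q\le2$ and $\nu r_{2q}<1$, then $\mathbb E|\hat\chi^\nu-\chi^\nu|\lesssim N^{1/q-1}+\vartheta^T$.*

*Proof.* Let $\hat L^{(n)}$ be $\hat L$ computed from the first $n$ terms of $J$, so that $|\hat L^{(n)}-\hat L|\lesssim\vartheta^n$. The conditional mean $\mathbb E[\hat Q_t\mid\mathcal F_t,\xi_t]$ is quadratic in $\xi_t$, with linear part $-2\sigma\xi_t^\top\hat L^{(T-t)}z_t$. Therefore
$$
\mathbb E[G_t\hat Q_t\mid\mathcal F_t]=2\hat L^{(T-t)}z_tz_t^\top .
$$
Since $\nu^{3t}\mathbb E|x_t|^2\lesssim\vartheta^t$, the bias is $\lesssim(T+1)\vartheta^T$. Enlarging $\vartheta$ gives the first claim.

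Replacing $T$ by $\infty$ changes $\hat\chi^\nu$ by $O(\vartheta^T)$ in $L^1$. The result is an average of independent, identically distributed, integrable matrices of norm at most $Z_j^2$. The law of large numbers and the von Bahr–Esseen inequality give the remaining claims. ∎

## B Proof of Theorems 1 and 2

In this section $\nu=\gamma^{1/3}$ and $\kappa=3\alpha$, so $Z\in L^p$ for all $p<\kappa$. The proof has three steps.

1. Bound the part of the estimator that is linear in the stage costs.
2. Show that some rollout contains a term of size $N^{1/\alpha}$.
3. Condition on the states and modes, and show that the remaining action noise prevents this term from being cancelled.

### B.1 Upper Bound

In each of (A), (B) and (C), $\Psi$ is a linear function of the stage costs plus a function of the states and modes. Let $S[\tilde c]$ be the contribution of the linear part to $N\hat g$ when the costs $c_{s,j}$ are replaced by $\tilde c_{s,j}$. Here $\tilde c_{s,j}$ is a function of rollout $j$, the same function for all $j$.

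**Lemma 7.** *Suppose $\sum_s\nu^{2s}|\tilde c_s|\lesssim Z^{m-1}$ with $m\in\{2,3\}$. Let $q\in(0,1)\cup(1,2]$ satisfy $mq<\kappa$. Then $S[\tilde c]-s_N=O_P(N^{1/q})$, where $s_N=0$ if $q<1$ and $s_N=\mathbb ES[\tilde c]$ if $q>1$.*

*Proof.* With $\lambda=1$ in cases (A) and (B), put
$$
f_{j,l}=\sum_{t\le s\le T}\gamma^s\lambda^{s-t}G_{t,j}\tilde c_{s,l}.
$$
Since $\gamma^s\le\nu^t\nu^{2s}$ for $t\le s$, we have $|f_{j,l}|\lesssim Z_jZ_l^{m-1}\le Z_j^m+Z_l^m$. For the running average,
$$
S[\tilde c]=\sum_{j=1}^N\Big[\big(1-\tfrac1j\big)f_{j,j}-\tfrac1j\sum_{l<j}f_{j,l}\Big]. \tag{4}
$$
In the other cases $S[\tilde c]=\sum_jf_{j,j}$.

Suppose $q<1$, and choose $q'\in(q,1)$ with $mq'<\kappa$. Then $|S[\tilde c]|\lesssim\log(2N)\sum_jZ_j^m$ and $\mathbb E(\sum_jZ_j^m)^{q'}\lesssim N$. This proves the claim.

Suppose $q>1$. Since $\mathbb EG_{t,j}=0$, each $f_{j,l}$ with $l<j$ has mean zero given the first $j-1$ rollouts. The centered summands are therefore martingale differences bounded in $L^q$, and the von Bahr–Esseen inequality applies. ∎

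*Proof of Theorem 1(a).* The bound gets stronger as $q$ increases, so we may assume $q\ne1$. Apply Lemma 7 with $\tilde c=c$ and $m=3$. For $q<1$ this already bounds $|\hat g-\nabla C|$. For $q>1$, equation (4) and Lemma 6 give
$$
|\mathbb E\hat g-\nabla C|\lesssim N^{-1}\log(2N)+\vartheta^T,
$$
which is $O(N^{-1/2})$ when $c_0$ is large. For the natural gradient, write
$$
\hat g\hat\chi^{-1}-2\hat L=\big[(\hat g-\nabla C)+2\hat L(\chi-\hat\chi)\big]\hat\chi^{-1},
$$
and use Lemma 6 together with $\chi\succeq\mu I$. ∎

### B.2 Large Excursions

Assume from now on that $0<\alpha<2$. The next lemma is a one-sided Kesten-type estimate that needs no assumptions on the matrices.

**Lemma 8.** *There is $c_1$ such that, for all large $h$,*
$$
\mathbb P\big(\nu^t|x_t|\ge h\text{ for some }t\le c_1\log h\big)\gtrsim h^{-\kappa}.
$$

*Proof.* Let $\Xi_t=\nu^t\|\Pi_{t,0}\|$ and $\bar\Phi=\max\{1,\max_i\|\Phi_i\|\}$. Since $\nu r_{\kappa/2}<1$, there is $n=O(\log h)$ with $h^{\kappa/2}\,\mathbb E_i\Xi_n^{\kappa/2}\le1/4$ for all $i$. Let $\tau=\min\{n,\inf\{t:\Xi_t\ge h\}\}$. Then $\Xi_\tau\le\bar\Phi h$, and $\tau=n$ whenever $\Xi_\tau<h$. Hence
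$$
\mathbb E_i\Xi_\tau^\kappa\le(\bar\Phi h)^\kappa\,\mathbb P_i(\Xi_\tau\ge h)+\tfrac14 .
$$

Suppose that $\mathbb P_i(\Xi_\tau\ge h)\le\frac14(\bar\Phi h)^{-\kappa}$ for every $i$. Restart the stopping rule repeatedly to obtain times $0=\tau_0<\tau_1<\cdots$. The strong Markov property gives $\mathbb E_i\Xi_{\tau_l}^\kappa\le2^{-l}$. Also $\Xi_t\le h\,\Xi_{\tau_l}$ for $\tau_l\le t<\tau_{l+1}$. Therefore $\sum_t\mathbb E_i\Xi_t^\kappa\le2nh^\kappa$ for every $i$. It follows that $\nu^{\kappa t}m_t(\kappa)<1$ for some $t$, so $\nu r_\kappa<1$. This is impossible, since $\nu r_p<1$ holds only for $p<\kappa$.

Thus some mode $i$ has $\mathbb P_i(\Xi_\tau\ge h)\gtrsim h^{-\kappa}$. Every mode has positive probability at time $1$, so we may apply this to the chain started at time $1$. Conditionally on everything except $e_0$, the state $x_{\tau+1}$ is a fixed vector plus $\Pi_{\tau+1,1}e_0$. Projecting on the top left singular vector shows that $|x_{\tau+1}|\ge\sigma_e\|\Pi_{\tau+1,1}\|$ with conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge1)$. Rescaling $h$ by the factor $\nu\sigma_e$ finishes the proof. ∎

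Let $\bar c_s=x_s^\top(Q_{\omega_s}+K_{\omega_s}^\top R_{\omega_s}K_{\omega_s})x_s$, and let $\bar\Psi$ be $\Psi$ with $c$ replaced by $\bar c$. It depends only on states and modes. Define
$$
\Theta_N=\max_{j\le N,\ t\le T}\gamma^t|x_{t,j}|\,|\bar\Psi_{t,j}| .
$$

**Lemma 9.** *If $c_0>c_1/\kappa$, then $N^{1/\alpha}/\Theta_N=O_P(1)$ in case (A). Under (ND) the same holds in cases (B) and (C).*

*Proof.* Fix $\epsilon\in(0,1)$ and let $h=(\epsilon N)^{1/\kappa}$. Call the event in Lemma 8 an excursion. Each rollout has one with probability $\gtrsim1/(\epsilon N)$. It suffices to find $c>0$, independent of $\epsilon$, such that
$$
\liminf_N\mathbb P(\Theta_N\ge ch^3)\ge1-e^{-c/\epsilon}. \tag{5}
$$

*Case (A).* With probability at least $1-e^{-c/\epsilon}$, some rollout $j>N/2$ has an excursion, say at time $t$. Its return computed from $\bar c$ is at least $\nu^{-2t}h^2\min_i\sigma_{\min}(Q_i)$. Since $\gamma\le\nu^2$, its baseline is $\lesssim\nu^{-2t}N^{-1}\sum_{l\le N}Z_l^2$.

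If $\kappa>2$, then $N^{-1}\sum_lZ_l^2=O_P(1)$. Otherwise it is $O_P(N^{2/p-1})$ for every $p<\kappa$. In both cases it is $o_P(h^2)$. Hence $\gamma^t|x_{t,j}||\bar\Psi_{t,j}|\gtrsim h^3$ outside an event of vanishing probability, which proves (5).

*Cases (B) and (C).* We first claim that there is $a>0$ with
$$
\mathbb P_i\big(|J(x)-y|>3a\big)\ge3a\qquad\text{for all }i,\ |x|=1,\ y\in\mathbb R. \tag{6}
$$
If not, there are a mode $i$, unit vectors $x^{(n)}\to x$ and numbers $y_n$ with $J(x^{(n)})-y_n\to0$ in $\mathbb P_i$-probability. Since $J$ is an almost surely finite quadratic form, $y_n\to J(x)$ in probability. Then $J(x)$ is constant, contradicting (ND).

Now condition on $\mathcal F_t$ at the first excursion time $t$ of a rollout, and put $X=|x_t|\ge h$. Let $J_t$ be the noise-free cost from $x_t$ along $\omega_t,\omega_{t+1},\dots$. With $V=0$ in case (B), define
$$
F_n=\sum_{l<n}\gamma^l\bar c_{t+l}+\gamma^nV_{t+n}.
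$$
By (3) and the Cauchy–Schwarz inequality, $\mathbb E[|F_n-J_t|\mid\mathcal F_t]\lesssim\vartheta^nX^2+X$. So there is a fixed $n_0$ such that, for $n\ge n_0$ and large $h$, we have $|F_n-J_t|\le aX^2$ with conditional probability at least $1-a$. Combining this with (6) gives
$$
\mathbb P\big(|F_n-y|>2aX^2\mid\mathcal F_t\big)\ge2a\qquad\text{for every }\mathcal F_t\text{-measurable }y. \tag{7}
$$
Since $c_0>c_1/\kappa$, we have $t+n_0\le T$ for large $N$.

In case (B), $\bar\Psi_t=F_{T-t+1}-b_t$, so (7) applies directly.

In case (C), telescoping gives
$$
F_{n_0}-V_t=\sum_{l<n_0}\gamma^l\big(\bar\Psi_{t+l}-\gamma\lambda\bar\Psi_{t+l+1}\big).
$$
By (7), with conditional probability at least $2a$ some $s\in[t,t+n_0]$ has $|\bar\Psi_s|>aX^2/n_0$. We also need $|x_s|$ to be large. By (3), $\mathbb E[|\bar\Psi_s|\mid\mathcal F_s]\lesssim1+|x_s|^2$. Markov's inequality then shows that the probability that some such $s$ has $|x_s|\le a'X$ is $\lesssim n_0^2(X^{-2}+a'^2)/a$. This is below $a$ for a small fixed $a'$ and large $h$.

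In both cases, with conditional probability at least $a$, some $s\in[t,t+n_0]$ satisfies $\gamma^s|x_s||\bar\Psi_s|\gtrsim\gamma^tX^3\ge h^3$. Independence of the rollouts gives (5). ∎

### B.3 Lower Bound

*Proof of Theorems 1(b) and 2.* Let $\mathcal X$ be generated by the states and modes of all rollouts. Equivalently, it is generated by the initial states, the modes and the vectors $w_{t,j}$. Given $\mathcal X$, the $\xi_{t,j}$ are independent Gaussian vectors with covariances
$$
\big(I+\sigma^2\sigma_e^{-2}B_{\omega_{t,j}}^\top B_{\omega_{t,j}}\big)^{-1},
$$
which are uniformly positive definite. Decompose
$$
N\hat g=\Gamma+S[c-\bar c],\qquad \Gamma=-\sigma^{-1}\sum_{j,t}\gamma^t\bar\Psi_{t,j}\,\xi_{t,j}z_{t,j}^\top .
$$
The matrix $\Gamma$ is conditionally Gaussian. On $\{\Theta_N>0\}$, let $z$ be the unit vector in the direction of $z_{t,j}$ for a pair $(t,j)$ attaining $\Theta_N$. The conditional standard deviation of $\hat e_1^\top\Gamma z$ is $\gtrsim\Theta_N$. Hence, for every $\mathcal X$-measurable matrix $y$ and every $\epsilon>0$,
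$$
\mathbb P\big(|\Gamma-y|\le\epsilon\,\Theta_N\mid\mathcal X\big)\lesssim\epsilon . \tag{8}
$$

Next, $|c_s-\bar c_s|\lesssim(1+|x_s|)v_s^2$, so Lemma 7 applies to $c-\bar c$ with $m=2$. Choose $q\ne1$ with $\alpha<q<\min\{2,3\alpha/2\}$. Then $S[c-\bar c]-s_N=o_P(N^{1/\alpha})$ for a deterministic $s_N$. Apply (8) with $y=Ny_N-s_N$ and use Lemma 9. We obtain
$$
N^{1/\alpha-1}/|\hat g-y_N|=O_P(1)\qquad\text{for all }\mathcal X\text{-measurable }y_N . \tag{9}
$$
For the gradient, take $y_N=\nabla C$. For the natural gradient, take $y_N=2\hat L\hat\chi$, and use $|\hat g\hat\chi^{-1}-2\hat L|\ge|\hat g-2\hat L\hat\chi|/\|\hat\chi\|$ together with Lemma 6. ∎

Finally, we show that $g_\infty$ is not integrable when $0<\alpha\le1$. Its series converges absolutely, being bounded by a constant times $Z^3$. If it were integrable, its sample averages would converge to a constant $y$. For horizons growing fast enough, the estimator $\hat g$ without baseline would then also converge to $y$ in probability. This contradicts (9).

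## C Proofs for the Clipped Estimator

### C.1 Proof of Theorem 3

Write $g=g^\nu$ and $\phi=\phi_M$. The proof interpolates between $g$ and a symmetric random matrix, and bounds the change by a quantity that is essentially quadratic in the state.

**Step 1: derivatives of the clipping map.** With $\psi=(1+|X|^2/M^2)^{-1/2}$ we have
$$
\phi'(X)[E]=\psi E-\psi^3M^{-2}\langle X,E\rangle X .
$$
This operator has eigenvalues $\psi$ and $\psi^3$. Differentiating again gives $\|\phi''(X)\|\le6\psi^3|X|/M^2$. Thus
$$
\|\phi'(X)-I\|\lesssim\min\Big\{1,\frac{|X|^2}{M^2}\Big\},\qquad 
\|\phi''(X)\|\lesssim\min\Big\{\frac{|X|}{M^2},\ \frac{M}{M^2+|X|^2}\Big\}. \tag{10}
$$

**Step 2: interpolation.** Write $g=\sum_{t\le T}\xi_tU_t^\top$, where $U_t=-\sigma^{-1}\nu^{3t}\hat Q_tz_t$. Given $(x_0,\omega,e)$, each $U_t$ is a polynomial in $\xi$. Let $\partial_{t,a}$ denote differentiation in the $a$-th coordinate of $\xi_t$. Take an independent copy $\xi'$ of $\xi$, and for $\theta\in[0,\pi/2]$ set
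$$
\zeta=\xi\cos\theta+\xi'\sin\theta,\qquad \zeta'=-\xi\sin\theta+\xi'\cos\theta,\qquad g_\theta=\sum_t\zeta_tU_t^\top .
$$
The $U_t$ are still evaluated at $\xi$. Then $g_0=g$. Also $\mathbb E\phi(g_{\pi/2})=0$, because $\phi$ is odd and $\xi'$ is symmetric and independent of $U$.

The vectors $\zeta$ and $\zeta'$ are independent standard Gaussians, with $d\zeta/d\theta=\zeta'$ and $\xi=\zeta\cos\theta-\zeta'\sin\theta$. Gaussian integration by parts in $\zeta'$ gives
$$
\frac d{d\theta}\mathbb E\phi(g_\theta)=-\sin\theta\;\mathbb E\big[\phi'(g_\theta)[W]+\mathcal R_\theta\big],
$$
where
$$
W=\sum_{t,a}\hat e_a\,\partial_{t,a}U_t^\top,\qquad 
\mathcal R_\theta=\sum_{t,a,s}\phi''(g_\theta)\big[\hat e_aU_t^\top,\ \zeta_s\,\partial_{t,a}U_s^\top\big].
$$
These operations are justified because $T$ is finite, $\phi$ has bounded derivatives, and all the polynomials involved have all moments. Integration by parts in $\xi$ also gives $\mathbb Eg=\mathbb EW$. Since $\int_0^{\pi/2}\sin\theta\,d\theta=1$,
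$$
\mathbb E\phi(g)-\mathbb Eg=\int_0^{\pi/2}\sin\theta\;\mathbb E\big[(\phi'(g_\theta)-I)[W]+\mathcal R_\theta\big]\,d\theta . \tag{11}
$$

**Step 3: pathwise bounds.** Let $H=\max\{1,\max_{t\le T}\nu^t|x_t|\}$, and let $Z_T$ be the series $Z$ truncated at $T$. Then $H\le Z$ and $Z_T\le H\Lambda$.

We have $|\partial_{t,a}x_l|+|\partial_{t,a}u_l|\lesssim\pi_{l,t}$. Since $\gamma\le\nu^2$, it follows that
$$
\nu^{2s}\hat Q_s\lesssim Z_T^2,\qquad \nu^{2s}|\partial_{t,a}\hat Q_s|\lesssim Z_T\sum_l\nu^l\pi_{l,t}.
$$
Consequently
$$
|U_t|\lesssim\nu^t|x_t|Z_T^2,\qquad \sum_sv_s|\partial_{t,a}U_s|\lesssim Z_T^2\sum_s\nu^s\pi_{s,t}v_s .
$$
Summing over $t$, and noting for $W$ that $z_t$ does not depend on $\xi_t$, we get
$$
\sum_tv_t|U_t|\lesssim Z_T^3,\qquad |W|\lesssim Z_TY,\qquad \sum_{t,a,s}v_s|U_t|\,|\partial_{t,a}U_s|\lesssim Z_T^4Y. \tag{12}
$$

**Step 4: averaging over $\xi'$.** Let $\mathbb E'$ denote expectation over $\xi'$ alone. By (12), $\mathbb E'|g_\theta|^2\lesssim Z_T^6$. So (10) and the Cauchy–Schwarz inequality give
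$$
\mathbb E'\|\phi'(g_\theta)-I\|\lesssim\min\{1,Z_T^6/M^2\},\qquad 
\mathbb E'\big[|\zeta_s|\,\|\phi''(g_\theta)\|\big]\lesssim v_sZ_T^3/M^2. \tag{13}
$$

When $H^3>M$ we need a better bound. In this case $H>1$, so some $l\le T$ has $\nu^l|x_l|=H$. Because $\hat Q_l\ge c_l\gtrsim|x_l|^2$, we have $|U_l|\gtrsim H^3$. Fix all of $\xi'$ except its coordinate $y=\xi'_{l,1}$. Then $g_\theta$ moves along a line at speed $b=|U_l|\sin\theta$, so $|g_\theta|\ge b|y-y_0|$ for some $y_0$. Since $(1+|y|)e^{-y^2/2}$ is bounded,
$$
\int_{\mathbb R}(1+|y|)e^{-y^2/2}\frac{M\,dy}{M^2+b^2(y-y_0)^2}\lesssim\frac1b .
$$
Now $|\zeta_s|$ is at most $|\xi_s|+|y|$ plus the norm of the fixed coordinates of $\xi_s'$. Using the last bound in (10) and averaging over the fixed coordinates gives
$$
\mathbb E'\big[|\zeta_s|\,\|\phi''(g_\theta)\|\big]\lesssim\frac{v_s}{H^3\sin\theta}\qquad\text{on }\{H^3>M\}. \tag{14}
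$$

**Step 5: conclusion.** Insert (12) into (11). For the term containing $W$, use (13). For $\mathcal R_\theta$, use (13) on $\{H^3\le M\}$ and (14) on $\{H^3>M\}$. Since $Z_T\le H\Lambda$ and $\Lambda\ge1$,
$$
|\mathbb E\phi(g)-\mathbb Eg|\lesssim\mathbb E\big[\Lambda^7HY\min\{1,H^6/M^2\}\big]\le M^{-(p-2)/3}\,\mathbb E\big[\Lambda^7Z^{p-1}Y\big].
$$
By upper semicontinuity, $\nu r_{p'}<1$ for some $p'>p$. Lemma 5 gives $Z^{p-1}Y\in L^{p'/p}$, and $\Lambda$ has all moments. The last expectation is therefore finite by Hölder's inequality, and it does not depend on $T$. The hypothesis implies $\hat K\in\mathcal K$, so Lemma 6 completes the first bound in (1).

For the second bound, $|g|\lesssim Z^3$ gives
$$
|\phi(g)|^2\le\min\{|g|,M\}^2\lesssim M^{2-p/3}Z^p .
$$
The root mean square error of $\hat g_M^\nu$ is thus $\lesssim M^{-(p-2)/3}+M^{1-p/6}N^{-1/2}+\vartheta^T$, which gives (2). Uniformity on compact sets follows from the local uniformity in Lemma 5. ∎

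### C.2 Proof of Corollary 4

Let $f(\hat K)=C(\hat K,0)-C(\hat K^*,0)$ and $\mathcal S=\{f\le f(\hat K^0)\}$. We may assume $\epsilon\le f(\hat K^0)$, since otherwise no step is needed.

The cost is a sum of nonnegative continuous functions of $\hat K$, so it is lower semicontinuous. It is also coercive and finite only on $\mathcal K$. Hence $\mathcal S$ is a compact subset of the open set $\mathcal K$. Upper semicontinuity and monotonicity of $r_p$ now give the required $p>2$.

We use the convergence theorem in Appendix A.2 of Jansch-Porto et al. (2020). Under the stated bound on $\tilde\eta$, it provides $\varkappa<1$ such that, for every $\hat K\in\mathcal S$, the exact step $\hat K'=\hat K-2\tilde\eta\hat L$ lies in $\mathcal K$ and satisfies $f(\hat K')\le\varkappa^2f(\hat K)$.

The function $f$ is smooth and nonnegative on $\mathcal K$. On a compact neighborhood of $\mathcal S$, for a small fixed $s>0$,
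$$
0\le f(\hat K-s\nabla f)\le f(\hat K)-\tfrac s2|\nabla f|^2 .
$$
Thus $|\nabla f|^2\lesssim f$ there, so $\sqrt f$ is Lipschitz near $\mathcal S$, with some constant $\ell$.

Apply Theorem 3, and Lemma 6 with $q=\min\{2,p/2\}$. For $T\ge c_0\log N$ with $c_0$ large, we get uniformly on $\mathcal S$
$$
\mathbb E|\hat g_M^\nu-2\hat L\chi^\nu|+\mathbb E|\hat\chi^\nu-\chi^\nu|\lesssim N^{-(p-2)/(p+2)} .
$$
Recall that $\chi^\nu\succeq\mu I$. Fix a small $c>0$ with $\ell c\le(1-\varkappa)/2$. By Markov's inequality, for $N$ of the stated order, a sampled step from $\mathcal S$ lands within $c\sqrt\epsilon$ of the exact step with conditional probability at least $1-\beta/n$. On this event,
$$
\sqrt{f(\hat K^{l+1})}\le\varkappa\sqrt{f(\hat K^l)}+\tfrac12(1-\varkappa)\sqrt\epsilon ,
$$
so $\hat K^{l+1}\in\mathcal S$. By induction and a union bound, with probability at least $1-\beta$,
$$
\sqrt{f(\hat K^n)}\le\varkappa^n\sqrt{f(\hat K^0)}+\tfrac12\sqrt\epsilon .
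$$
The right side is at most $\sqrt\epsilon$ for some $n=O(\log(1/\epsilon))$. ∎
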